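# The Pareto Frontier of Multi-Player Bandits with Entanglement and No Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic multi-player bandit problem, $m$ players share $K>m$ arms, and players who choose the same arm earn nothing. Liu and Sellke showed that without communication, low regret on instances with a large gap must be paid for on instances with a small gap. Their players coordinate through shared randomness. We ask whether shared entanglement, which carries no messages either, can do better.

It can, by a power of the horizon, although all observations are classical. We determine the new Pareto frontier for two players. For any number of players, we determine it among algorithms with polylogarithmic regret at constant gap. The key is to read the topological obstruction of Liu and Sellke as a Bell inequality.

## 1 Introduction

Fix $K>m\ge2$ and a horizon $T>16$. An instance is an unknown vector $p\in[0,1]^K$, with sorted coordinates $p_{(1)}\ge\dots\ge p_{(K)}$. In round $t$, each player $X\in[m]$ chooses an arm $i_t^X$ and observes an independent Bernoulli variable $Y_t^X$ with mean $p_{i_t^X}$. The player earns $Y_t^X$ if it is alone on that arm, and $0$ otherwise. Collisions do not affect observations.

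The regret $R_T(p)$ is $T(p_{(1)}+\dots+p_{(m)})$ minus the expected total reward. We write
$$\Delta(p)=p_{(m)}-p_{(m+1)},\qquad R_{T,\Delta}=\sup_{\Delta(p)\ge\Delta}R_T(p).$$
Throughout, $a\lesssim b$ means $a\le(K\log T)^Cb$ for an absolute constant $C$.

### 1.1 Shared Randomness vs Shared Entanglement

Three resources have been proposed for keeping the players apart.

1. **Collision signals.** If collisions affect feedback, they can carry messages. This gives regret $\widetilde O(1/\Delta)$ [PBJ21, HCT22], and $\widetilde O(\sqrt T)$ even for adversarial rewards [Gan26]. Our model excludes this.
2. **Shared randomness.** This suffices for regret $\widetilde O(\sqrt T)$ [BB20, BBS21].
3. **Shared entanglement.** Besides a random seed, the players share a finite-dimensional quantum state prepared before the game. In each round, a player chooses its arm by measuring its own register, in a way that depends on the seed and its own history. We call this an *entangled algorithm*. No player can influence the law of what another sees.

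Liu and Sellke [LS22] characterized the second resource. For every algorithm with shared randomness, they found a sequence $1=\Delta_0>\dots>\Delta_J=T^{-1/2}$ such that
$$R_{T,\Delta}\ge\Omega\Big(\frac1{\Delta_j\Delta_{j+1}\log T}\Big),\qquad\Delta\in(\Delta_{j+1},\Delta_j].\tag{1.1}$$
They also showed that each such curve is attainable up to $\mathrm{poly}(K,\log T)$ factors.

The third resource comes from photonics, where entanglement and interference have been used to avoid collisions in bandit problems [C+19, A+21]. However, the outcomes of fixed measurements can be reproduced with shared randomness. Quantum advantages are known in static team problems [DK22] and in bandits with quantum reward oracles [W+23]. To our knowledge, neither a regret separation nor an extension of (1.1) was known for entangled players with classical observations. This leaves the question:

*Does entanglement reduce regret in multi-player bandits, and by how much?*

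### 1.2 Main Result

A *scale sequence* is a sequence $1/4=\Delta_0>\dots>\Delta_J=T^{-1/2}$. For $\zeta\in(0,1]$ define
$$\Phi_\zeta(\gamma,\varepsilon)=\min\Big\{\frac{\zeta+\gamma}{\gamma\varepsilon},\ \ \frac1{\gamma^2}+\frac1{\varepsilon\sqrt\gamma}\Big\}.$$
This decreases in $\gamma$ and in $\varepsilon$. When $\zeta=1$ and $\varepsilon\le\gamma\le1$, it is within a factor $2$ of its second term.

**Theorem 1.** *Given an entangled algorithm, let $\zeta=\max(1,R_{T,1/4})^{-1/2}$. There is a scale sequence such that*
$$R_{T,\Delta}\gtrsim\zeta^{-2}+\Phi_\zeta(\Delta_j,\Delta_{j+1}),\qquad\Delta\in(\Delta_{j+1},\Delta_j].$$

**Theorem 2.** *Fix a scale sequence and $\zeta\in(0,1]$, and suppose that $m=2$ or $\zeta=1$. There is an entangled algorithm with $R_{T,1/4}\lesssim\zeta^{-2}$ and*
$$R_{T,\Delta}\lesssim\zeta^{-2}+\Phi_\zeta(\Delta_j,\Delta_{j+1}),\qquad\Delta\ge\Delta_{j+1}.$$
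*The bound for $j=J-1$ holds on every instance.*

For two players and any $K$, these theorems give the entire Pareto frontier. For every $m$, they give the frontier of algorithms with $R_{T,1/4}\lesssim1$. Every classical Pareto-optimal curve has a representative in that class. There, entanglement replaces
$$\frac1{\Delta_j\Delta_{j+1}}\qquad\text{by}\qquad\frac1{\Delta_j^2}+\frac1{\sqrt{\Delta_j}\,\Delta_{j+1}}.$$

**Remark 1.1.** We do not determine the frontier when $m\ge3$ and $R_{T,1/4}$ is polynomially large. Our construction for $\zeta<1$ uses the fact that one of two players can infer the other's role from its own.

### 1.3 Consequences

In the first three corollaries, $K$ is fixed and $T\to\infty$.

**Corollary 1.1.** *For every $m$, entangled players can achieve $R_{T,T^{-1/3}}\lesssim T^{1/3}$ together with worst-case regret $\lesssim T^{2/3}$. With shared randomness, the first guarantee forces worst-case regret $\gtrsim T^{5/6}$.*

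**Corollary 1.2.** *Fix $0<\alpha<1/4$. Two entangled players can achieve worst-case regret $\lesssim\sqrt T$ together with $R_{T,T^{-\alpha}}\lesssim T^{2\alpha}$. With shared randomness, the first guarantee forces $R_{T,T^{-\alpha}}\gtrsim\sqrt T$.*

For the upper bounds, take $J=2$ and $(\Delta_1,\zeta)=(T^{-1/3},1)$ or $(T^{-\alpha},T^{-\alpha})$. The classical bounds follow from (1.1) with $j=J-1$.

**Corollary 1.3.** *For fixed $c>0$, no entangled algorithm has $R_{T,\Delta}\lesssim\Delta^{-2+c}$ for all $\Delta$.*

Indeed, Theorem 1 would give $\gamma^{-2+c}\gtrsim\gamma^{-2}+\sqrt T$ for $\gamma=\Delta_{J-1}$, which is impossible. Finally, the advantage requires occasional collisions, as we prove at the end of Section 2.

**Corollary 1.4.** *Suppose an entangled algorithm avoids all collisions with probability at least $1-1/T$ on every instance. Then for some scale sequence, $R_{T,\Delta}\gtrsim1/(\Delta_j\Delta_{j+1})$ for $\Delta\in(\Delta_{j+1},\Delta_j]$.*

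## 2 Lower Bound

Put $B=\max(1,R_{T,1/4})=\zeta^{-2}$. As in [LS22], it is enough to find one expensive gap for each level of accuracy.

**Lemma 2.1.** *We have $R_{T,1/4}\gtrsim1$. Moreover, for every $\varepsilon\in[T^{-1/2},1/4]$ there is $\gamma\in[\varepsilon,1/4]$ with $R_{T,\gamma}\gtrsim\Phi_\zeta(\gamma,\varepsilon)$.*

*Proof of Theorem 1.* Build the sequence upward from $T^{-1/2}$, stopping at $1/4$. If the current term is $\Delta\le1/8$, the next is the $\gamma$ given by the lemma for $\varepsilon=2\Delta$. If $\Delta>1/8$, the next is $1/4$, and $\Phi_\zeta(1/4,\Delta)\lesssim1$. The theorem follows because $R_{T,\Delta}$ is nonincreasing in $\Delta$ and $R_{T,1/4}\gtrsim B$. ∎

### 2.1 Differentiating an Entangled Strategy

Condition on the seed. By purification we may assume that the shared state $\psi$ is pure, and we write $\langle O\rangle=\langle\psi|O|\psi\rangle$. Fix $t\le n\le T$.

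A history $\xi$ of player $X$ lists its first $n$ arms and observations. Composing the player's measurements along $\xi$ gives a positive semidefinite effect operator that does not depend on $p$. Multiply it by the likelihood of the observations in $\xi$, and call the result $M^X_\xi(p)$. Then $\sum_\xi M^X_\xi(p)=I$, and the players' histories have joint law $\langle\bigotimes_XM^X_{\xi_X}(p)\rangle$.

Let $P^X_a(p)$ be the effect operator for the event that $X$ plays $a$ in round $t$. Let $Q^X_a(p)$, acting on the other registers, be that for the event that no other player does.

Now move $p$ along a segment on which every moving coordinate lies in $[1/4,3/4]$ and has speed $1$. The derivative of $M^X_\xi$ is $Z_\xi M^X_\xi$, where
$$Z_\xi=\sum_{s\le n:\ \dot p_{i_s}\ne0}\dot p_{i_s}\frac{Y_s-p_{i_s}}{p_{i_s}(1-p_{i_s})}.$$
The summands are martingale differences bounded by $4$. Hence $\mathbb EZ^2\le16N$, where $N\le n$ is the expected number of pulls of moving arms by $X$. By Azuma's inequality, every event $E$ satisfies
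$$\mathbb E[|Z|\mathbf 1_E]\le20\sqrt{n\log(KT)}\,\Pr[E]+(KT)^{-8}.\tag{2.1}$$

Differentiating along a segment is familiar from lower bounds for replicability [ILPS22, DB26]. In the quantum version below, an unplayed arm enters linearly, while collisions enter under a square root.

**Claim 2.2.** *Let $0\preceq O\preceq I$ be a fixed operator on the other registers, and let $f(p)=\langle P^X_a(p)\otimes O\rangle$. Then $|f'|\le4\sqrt n$, and*
$$|f'|\le\mathbb E\big[|Z|\mathbf 1\{\text{nobody plays $a$ in round }t\}\big]+8\sqrt{N\Pr[\text{collision in round }t]}.$$

*Proof.* Let $E$ be the set of histories in which $X$ plays $a$ in round $t$. Then $f'=\sum_{\xi\in E}Z_\xi\langle M_\xi\otimes O\rangle$, so $|f'|\le\mathbb E|Z|\le4\sqrt n$.

Put $Q=Q_a^X(p)$ and $\bar Q=I-Q$, and split
$$O=QOQ+QO\bar Q+\bar QO.$$
Differentiating $\sum_\xi M_\xi=I$ gives $\sum_\xi Z_\xi M_\xi=0$. The first piece therefore contributes $-\sum_{\xi\notin E}Z_\xi\langle M_\xi\otimes QOQ\rangle$. Since $0\preceq QOQ\preceq Q$, this is bounded by the first term of the claim.

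The second piece contributes at most
$$\sum_{\xi\in E}|Z_\xi|\,\|(M_\xi^{1/2}\otimes I)\psi\|\,\|(M_\xi^{1/2}\otimes\bar Q)\psi\|\le\sqrt{\mathbb EZ^2}\,\sqrt{\langle P_a^X\otimes\bar Q\rangle},$$
by Cauchy–Schwarz and $\bar Q^2\preceq\bar Q$. The last bracket is the probability that $X$ collides on $a$. The third piece obeys the same bound. ∎

### 2.2 Topological Obstruction

Fix $\delta\in(0,1/4]$. Give mean $1$ to the *padding arms* $4,\dots,m+1$, and mean $0$ to all later arms. For each permutation $(i,j,k)$ of $(1,2,3)$, define two segments:

- the *descent* $(p_i,p_j,p_k)=(\frac12+\delta,\frac12,\frac12-\gamma)$, for $0\le\gamma\le\frac14$, which ends at the *corner* $C_{ijk}$;
- the *swap* $(p_i,p_j,p_k)=(\frac12+\delta-z,\frac12+z,\frac14)$, for $0\le z\le\delta$, which joins $C_{ijk}$ to $C_{jik}$.

The six descents and three swaps form a closed loop. The gap is $\gamma$ on a descent and at least $1/4$ on a swap. The *mandatory* arms are the padding arms, together with $i$ on a descent and $i,j$ on a swap.

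Let $r_t(p)\ge0$ be the expected regret of round $t$. If $S$ is the set of arms played by exactly one player, then for any $\theta\in[p_{(m+1)},p_{(m)}]$,
$$r_t=\mathbb E\Big[\sum_{a\notin S}(p_a-\theta)_++\sum_{a\in S}(\theta-p_a)_++(m-|S|)\theta\Big].$$
Taking the two extreme values of $\theta$ gives three facts on the loop.

- **(a)** A collision has probability at most $r_t$.
- **(b)** The expected number of players outside the top $m$ arms is at most $r_t/\Delta(p)$.
- **(c)** A given mandatory arm is missing from $S$ with probability at most $r_t/(\delta+\gamma)$ on a descent, and at most $4r_t$ on a swap.

We compare each player's behavior at $p$ with the others' behavior at one fixed corner:
$$g_a(p)=\sum_X\big\langle P^X_a(p)\otimes Q^X_1(C_{123})\big\rangle.$$

**Claim 2.3.** $\displaystyle1\le10m\sum_{\text{corners }C}r_t(C)+\oint\sum_{a\text{ mandatory}}|g_a'|.$

*Proof.* The sum $g=\sum_ag_a(p)$ does not depend on $p$. Each $g_a(p)$ lies between $0$ and the expected number of players on $a$. Let $v_{ijk}$ be the value of $g_i-g_j$ at $C_{ijk}$.

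At $C_{123}$ we have $g_1=\Pr[1\in S]$ and $g_2\le m\Pr[1\notin S]$. By (c), $v_{123}\ge1-8m\,r_t(C_{123})$.

The function $2g_i+\sum_{a\text{ padding}}g_a-g$ involves only arms that are mandatory on the two descents joining $C_{ijk}$ to $C_{ikj}$. By (b), it is within $4r_t$ of $v$ at both corners. So $v_{ijk}\approx v_{ikj}$, up to these corner errors and twice the integral over those descents. Similarly $v_{ijk}\approx-v_{jik}$, up to the integral over the swap. Going around the loop,
$$v_{123}\approx v_{132}\approx-v_{312}\approx-v_{321}\approx v_{231}\approx v_{213}\approx-v_{123}.$$
Thus $2v_{123}\le4\sum_Cr_t(C)+2\oint\sum_a|g_a'|$, and the claim follows. ∎

### 2.3 Summing over Rounds and Scales

*Proof of Lemma 2.1.* For $t=1$ the $g_a$ are constant. Averaging Claim 2.3 over the seed gives $R_{T,1/4}\ge1/(60m)$.

Take $n=\lfloor(100m^2\varepsilon)^{-2}\rfloor\le T$. If $n=0$, then $\varepsilon\gtrsim1$ and $\gamma=1/4$ works. Otherwise $\sqrt n\gtrsim1/\varepsilon$.

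The integrand in Claim 2.3 is bounded by at most $m^2$ terms of the form $|f'|$. The parts of the descents with $\gamma\le\varepsilon$ contribute at most $24m^2\varepsilon\sqrt n\le1/4$. Elsewhere we use the second bound of Claim 2.2, together with (2.1), (a) and (c). The additive terms from (2.1) contribute at most $1/4$.

Average over $t\le n$, and write $R=\sum_{t\le n}r_t(p)$. Then $\frac1n\sum_t\sqrt{Nr_t}\le\sqrt{NR/n}$, and (b) gives $N\le\min(n,R/\gamma)$ on a descent. The resulting bounds are increasing and concave in $R$, so we may also average over the seed. For some $1\le P\lesssim1$ that does not depend on $\delta$, we obtain
$$\frac1P\le\frac B{\sqrt n}+\delta\sqrt B+\int_\varepsilon^{1/4}\Big[\frac{R_{T,\gamma}}{(\delta+\gamma)\sqrt n}+\min\Big\{\sqrt{R_{T,\gamma}},\frac{R_{T,\gamma}}{\sqrt{\gamma n}}\Big\}\Big]d\gamma.\tag{2.2}$$

Choose $\delta=\zeta/(4P)$, so that $\delta\sqrt B=1/(4P)$. If $B/\sqrt n\ge1/(4P)$, then $\gamma=1/4$ works, since $\Phi_\zeta(1/4,\varepsilon)\le5/\varepsilon$.

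Otherwise the integral is at least $1/(2P)$. As $\int_\varepsilon^{1/4}d\gamma/\gamma\le\log T$, one of its two terms is $\gtrsim1/\gamma$ at some $\gamma$. The first term gives $R_{T,\gamma}\gtrsim(\zeta+\gamma)/(\gamma\varepsilon)$. The second gives both $R_{T,\gamma}\gtrsim\gamma^{-2}$ and $R_{T,\gamma}\gtrsim1/(\varepsilon\sqrt\gamma)$. ∎

*Proof of Corollary 1.4.* The loop has length at most $9/4$. After averaging over the seed, the collision terms of Claim 2.2 now contribute at most $\frac94m^2\cdot8\sqrt{n/T}<1/4$. So (2.2) holds without $\delta\sqrt B$ and without the minimum. Taking $\delta=1/4$ gives some $\gamma\in[\varepsilon,1/4]$ with $R_{T,\gamma}\gtrsim1/(\gamma\varepsilon)$. Build the sequence as before. ∎

## 3 High-Level Overview of the Algorithm

Suppose the players' estimates have accuracy $\varepsilon$. Following [LS22], we want them to play the top $m$ arms in a preassigned order when the gap exceeds $\gamma$, and to follow a collision-free rule like that of [BBS21] when it is much smaller. The two prescriptions differ by a permutation of the players. Classically, they are separated by a wall of width $\varepsilon$ on which the regret is constant. A randomly placed wall costs $\varepsilon/\gamma$ per round.

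Entangled players can apply a permutation gradually, because the unitary group is connected. If the rotation is spread over a band of width $w$, their measurement bases differ by $\varepsilon/w$, and they collide with probability only $(\varepsilon/w)^2$. This quadratic saving is the mechanism behind the chained Bell inequalities [BC90] and the odd cycle game [CHTW04].

Inside the band, the players must keep sampling a suboptimal arm to know where they are, at a cost of $\gamma$ per round. The expected cost is about $\frac w\gamma(\varepsilon^2/w^2+\gamma)$. Optimizing over $w\le\gamma$ and summing over $\varepsilon^{-2}$ rounds gives the second term of $\Phi_\zeta$. This is Rule A below.

Two players have another option, Rule B. They can rotate according to the difference between the two best arms, which they sample for free. Spreading this rotation over width $\zeta$ costs $\varepsilon^2/\zeta^2$ per round. A classical wall is still needed, but it only displaces arms within $O(\zeta+\gamma)$ of each other. This gives the first term.

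## 4 Preliminaries for the Algorithm

### 4.1 Drawing Roles

Every round uses a fresh copy of the antisymmetric state (see [Cab02])
$$\frac1{\sqrt{m!}}\sum_{\sigma\in\mathfrak S_m}\operatorname{sgn}(\sigma)\,e_{\sigma(1)}\otimes\dots\otimes e_{\sigma(m)}.$$
A player applies a unitary to its register and measures in the standard basis. We call the outcome its *role*, or its *standard role* if the unitary is $I$.

**Lemma 4.1.** *Each role is uniform on $[m]$. Players applying $U$ and $U'$ obtain the same role with probability at most $\|U-U'\|^2$.*

*Proof.* The reduced states of one and two registers are $I/m$ and $(I-\mathrm{SWAP})/(m(m-1))$. Put $u=U^*e_r$ and $u'=U'^*e_r$. Both players obtain $r$ with probability $(1-|\langle u,u'\rangle|^2)/(m(m-1))$. Use $1-|\langle u,u'\rangle|^2\le\|u-u'\|^2$ and sum over $r$. ∎

An *assignment* is an injection $F:[m]\to[K]$. Two assignments are *compatible* if $F(r)=F'(r')$ implies $r=r'$. Players with distinct roles and compatible assignments do not collide.

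When $m=2$, any two assignments into a set of at least three arms are joined within that set by a path of three steps, with consecutive assignments compatible. Indeed, assignments with disjoint images are compatible, and the assignments into $\{a,b,c\}$ form the cycle $ab,ac,bc,ba,ca,cb$. Fix one such *short path* for each set and pair of endpoints, taking it constant when the endpoints agree.

### 4.2 The Classical Rule

The following is a variant of the padded partition and coloring of [BBS21].

Let $L=\lceil\log_2T\rceil+9$, $\theta_{-1}=-2$ and $\theta_0=1$. For $1\le k\le L$, let $\theta_k=(-1)^k2^{-k}u_k$, where the $u_k$ are independent and uniform on $[1,2]$. These *thresholds* are shared and drawn once. Let $W_k$ be the closed interval between $\theta_{k-1}$ and $\theta_k$. The $W_k$ are nested, contain $0$, and have length at most $2^{3-k}$.

For $x\in[0,1]^K$, put $y_i(x)=x_i-x_{(m)}$ and
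$$A_k(x)=\{i:y_i(x)>\max W_k\},\qquad B_k(x)=\{i:y_i(x)\in W_k\}.$$
The sets $A_k$ increase, the sets $A_k\cup B_k$ decrease, and $|A_k|<m\le|A_k\cup B_k|$.

In every round the players share a fresh uniform ordering $\prec$ of the arms. Let $S_k$ list $A_k$, followed by the first $m-|A_k|$ arms of $B_k$, each in the order $\prec$. Define assignments $F_0,\dots,F_{3L}$ by $F_0=S_0$ and the following recursion.

- If $m=2$, $A_{k-1}=\emptyset$ and $|B_{k-1}|\ge3$, then $F_{3k-3},\dots,F_{3k}$ is the short path in $B_{k-1}$ ending at $S_k$.
- Otherwise $F_{3k-2}=F_{3k-1}=F_{3k}$ has image $S_k$. Arms also used by $F_{3k-3}$ keep their roles, and new arms fill the other roles in order.

**Lemma 4.2.**

1. *Consecutive assignments are compatible, and $F_n$ depends only on $\prec$ and on $(A_k,B_k)$ for $k\le\lceil n/3\rceil$.*
2. *If $n\ge3k$, then $A_k\subseteq\operatorname{im}F_n\subseteq A_k\cup B_k$. If also $|A_k\cup B_k|=m$, then $F_n=F_{3k}$.*
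3. *For $k=\lceil n/3\rceil$, each $i\in A_k\cup B_k$ lies in $\operatorname{im}F_n$ with probability at least $K^{-2}$ over $\prec$.*
4. *If $m=2$, $A_k=\{a\}$ and $|A_k\cup B_k|\ge3$, then $F_n(1)=a$ for all $n\ge3k$.*

*Proof.* Parts 1 and 2 follow from the construction and the nesting.

For part 3, it suffices that $\prec$ begins with $i$, unless level $k$ uses a short path. In that case choose a pair in $A_k\cup B_k$ containing $A_k\cup\{i\}$. If $\prec$ begins with this pair, with $A_k$ first, then $F_{3k-3}=F_{3k}$ and the path is constant.

For part 4, the level at which $a$ enters $A$ uses a short path, which gives $a$ role $1$. Later levels leave it there. ∎

Given $\varepsilon>0$, define
$$z_k(x)=\min_i\frac{|y_i(x)-\theta_k|}\varepsilon,\qquad h(x)=\min\Big\{3L,\ \min_{1\le k\le L}\big(3(k-1)+\lfloor z_k(x)\rfloor\big)\Big\}.$$
Under the **classical rule**, a player with estimate $x$ and standard role $r$ plays $F_{h(x)}(r)$. Note that $z_k(x)\ge1$ for all $1\le k\le\lceil h(x)/3\rceil$.

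## 5 Full Algorithm

Set $\rho=1/(2000L)$, $\Gamma=10^6L$, $\Lambda=2\log(KT)$ and $M=64K^3\Lambda/\rho^2$.

Epoch $\ell=0,1,\dots$ has accuracy $\varepsilon=2^{-\ell}$ and lasts $\lceil M/\varepsilon^2\rceil$ rounds. Only epochs with $\varepsilon>T^{-1/2}$ occur. In epoch $0$ the players choose uniform arms. At the start of each later epoch, every player computes its own empirical means $x$ and freezes them for that epoch.

While $\Gamma\varepsilon\ge\zeta^2/4$, the players use the classical rule, and we set $\beta(x)=-\infty$. Each remaining epoch belongs to the *phase* $j$ with $\Delta_{j+1}\le\Gamma\varepsilon<\Delta_j$. In phase $j$ put $\gamma=\Delta_j$, let $\kappa$ be the least odd integer with $2^{-\kappa}\le\gamma/100$, and define
$$\beta(x)=\Delta(x)-|\theta_\kappa|.$$
Then $\kappa\le L$ and $2500L\varepsilon\le\gamma/400\le2^{-\kappa}\le|\theta_\kappa|\le\gamma/50$.

When $\beta(x)>0$, let $\operatorname{Top}(x)$ be the set of the $m$ best arms under $x$, and let $G$ list them in the order $\prec$. In this case $A_\kappa\cup B_\kappa=\operatorname{Top}(x)$, so $F_{3\kappa}$ is a rearrangement of $G$. We write $\operatorname{clip}$ for truncation to $[0,1]$.

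**Rule A (any $m$).** Put
$$w=\min\Big\{\frac\gamma{100},\frac{\Gamma\varepsilon}{100\sqrt\gamma}\Big\},\qquad D(x)=\min\Big\{w,\ \varepsilon\min_{1\le k<\kappa}z_k(x)\Big\},\qquad s(x)=\operatorname{clip}\frac{\beta(x)-10\varepsilon}{D(x)}.$$
Note that $w\ge10^4L\varepsilon$. If $\beta(x)\le10\varepsilon$, use the classical rule. Otherwise proceed as follows, with $s(x)=1$ if $D(x)=0$.

1. Write $F_{3\kappa}=G\circ\sigma$. Write the permutation matrix $e_r\mapsto e_{\sigma(r)}$ as $e^{\mathrm iH_\sigma}$, where $H_\sigma$ is a fixed Hermitian matrix of norm at most $\pi$.
2. Apply $e^{\mathrm i(1-s(x))H_\sigma}$, obtain a role $r$, and select the arm $G(r)$.
3. Let $(a,i)\in[K]^2$ be a fresh shared uniform pair. Play the selected arm, unless it is $a$ and
$$y_a(x)=0,\qquad i\notin\operatorname{Top}(x),\qquad\beta(x)\le5w,\qquad\min_{1\le k\le L}|y_i(x)-\theta_k|\le5w.$$
In that case play $i$. We call this a *probe*.

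**Rule B ($m=2$).** Let $\lambda$ be the largest even integer in $[0,\kappa)$ with $2^{-\lambda}\ge\zeta$. Then $\zeta\le2^{-\lambda}\le4(\zeta+\gamma)$. A *rotated role* is obtained by applying the planar rotation through the angle
$$\varphi(x)=\frac\pi2\operatorname{clip}\Big(\frac12+\frac{x_{G(2)}-x_{G(1)}}{2\zeta}\Big).$$
The *free strategy* plays $G(r)$, where $r$ is the rotated role.

Put $e(x)=3L-\lfloor\beta(x)_+/\varepsilon\rfloor$. If $e(x)\ge3\lambda$, play $F_{\min(h(x),e(x))}(r)$ with the standard role $r$.

Otherwise let $c=\min(3\lambda-e(x),7)$. Use the free strategy if $A_\lambda\ne\emptyset$ or $|B_\lambda|<3$. In the remaining case, player $X$ obtains a role $r$, lets $\sigma\in\mathfrak S_2$ be the permutation with $\sigma(X)=r$, and plays coordinate $X$ of the following assignment.

- For $c\le3$, the role is standard, and the assignment is step $c$ of the short path in $B_\lambda$ from $F_{3\lambda}\circ\sigma$ to $G$.
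- For $c\ge4$, the role is rotated, and the assignment is step $c-4$ of the short path in $B_\lambda$ from $G$ to $G\circ\sigma$.

At $c=3$ and $c=4$ the player plays $G(X)$ whatever the outcome. This is what allows the measurement to change. At $c=7$ it follows the free strategy.

**Choice of rule.** For $m\ge3$, every phase uses Rule A. For $m=2$, phase $j$ uses Rule A if $\Delta_j\le\zeta^2/4$ and the second term of $\Phi_\zeta(\Delta_j,\Delta_{j+1})$ is the smaller one. Otherwise it uses Rule B. In both cases, Rule A is used only when $\gamma\le\zeta^2/4$.

### 5.1 Properties of the Algorithm

Write $\beta=\beta(p)$ and $D=D(p)$. Let $d_i=(-y_i(p))_+$, and let $\omega_i$ be the distance from $y_i(p)$ to $[0,\infty)\cup\{\theta_1,\dots,\theta_L\}$. Put $\eta_i=\min(d_i,\beta_++\omega_i)$. From one epoch to the next, $\beta$ and $\eta_i$ can only increase.

An estimate $x$ is *accurate* if $|x_i-p_i|\le\rho(\varepsilon+\eta_i)$ for all $i$.

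**Lemma 5.1.** *If $x$ is accurate, then for all $i$ and $1\le k\le L$,*
$$|y_i(x)-y_i(p)|\le\rho(2\varepsilon+\eta_i)\le\rho\big(2\varepsilon+\beta_++|y_i(p)-\theta_k|\big).\tag{5.1}$$
*During a phase, $|\beta(x)-\beta|\le2\rho(\varepsilon+|\beta|)$. If $\beta>0$, then $x$ and $p$ have the same top $m$ arms.*

*Proof.* The maps $a\mapsto a\pm\rho(C+|a|)$ are increasing. So a coordinatewise error bound of this form passes to order statistics.

Applying this to the numbers $p_i-p_{(m)}$ gives $|x_{(m)}-p_{(m)}|\le\rho\varepsilon$, and (5.1) follows. Applying it to the numbers $\theta_\kappa-y_i(p)$ gives the bound on $\beta(x)$. If $\beta>0$, every suboptimal arm has $d_i\ge|\theta_\kappa|\ge\varepsilon$, so $(1-\rho)d_i>2\rho\varepsilon$ and the top set is preserved. ∎

An arm is *covered* for a player in an epoch if, given the thresholds and its estimate, it plays that arm with probability at least $1/(2K^3)$ per round. Let $\Omega$ be the event that both of the following hold.

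- For every player, arm and $n\le T$, the mean of the first $n$ observations has error at most $\sqrt{\Lambda/n}$.
- In every completed epoch, each player plays each of its covered arms at least $M/(4K^3\varepsilon^2)$ times.

A player's arms within an epoch are conditionally independent, so the Hoeffding and Chernoff bounds give $\Pr[\Omega]\ge1-1/T$. On $\Omega$, an arm covered in an epoch of accuracy $\varepsilon$ has error at most $\rho\varepsilon/4$ ever after.

**Lemma 5.2.** *On $\Omega$, all estimates in all epochs $\ell\ge1$ are accurate.*

*Proof.* We first show that a player with an accurate estimate covers every arm with $\eta_i\le\varepsilon/2$.

Suppose $\beta(x)<\varepsilon$, so that the player uses the classical rule. Let $k=\lceil h(x)/3\rceil$. By Lemma 4.2(3), it suffices to show $i\in A_k\cup B_k$. If this fails, then $y_i(x)\le\theta_{k'}-\varepsilon$ for some odd $k'\le k$, because $z_{k'}(x)\ge1$. But $\omega_i\le\eta_i\le\varepsilon/2$, so by (5.1), $y_i(x)$ is at distance less than $\varepsilon$ from $[0,\infty)$ or from a threshold. That point lies below $\theta_{k'}$, so it is some $\theta_{k''}$ with $k''<k'$. This contradicts $z_{k''}(x)\ge1$.

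Suppose $\beta(x)\ge\varepsilon$. Then $\beta>\varepsilon/2$, so $d_i\le\varepsilon/2$ and $i\in\operatorname{Top}(p)=\operatorname{Top}(x)$. Rule A and the free strategy clearly cover $i$. Every $F_n$ covers it by Lemma 4.2(3). On the short paths of Rule B, player $X$ plays $i$ whenever $\sigma$ is the identity and $\prec$ begins with the two top arms, with $i$ in position $X$. This has probability at least $1/(2K^2)$.

Now induct on $\ell$. Let $\ell'<\ell$ be the last epoch such that $\ell'=0$ or the current value of $\eta_i$ is at most $2^{-\ell'}/2$. Since $\eta_i$ was no larger then, $i$ was covered in epoch $\ell'$. Its error is therefore at most $\rho2^{-\ell'}/4$. Either $\ell'=\ell-1$ or $\eta_i>2^{-\ell'}/4$, and both cases give accuracy. ∎

Probes give sharper estimates in the band where Rule A rotates.

**Lemma 5.3.** *On $\Omega$, consider an epoch using Rule A that is not the first of its phase. If $9\varepsilon<\beta\le3w$, then every player's estimate satisfies*
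$$|\beta(x)-\beta|\le\varepsilon,\qquad|D(x)-D|\le\varepsilon(1+D/\beta).$$

*Proof.* If $\beta\le30\varepsilon$, Lemma 5.1 bounds the two errors by $62\rho\varepsilon$ and $\rho(32\varepsilon+D)$, which suffices.

Let $\beta>30\varepsilon$. The previous epoch had accuracy $2\varepsilon$, the same $\beta$, and width at least $w$. By Lemma 5.1, each estimate $x'$ there had $20\varepsilon<\beta(x')\le5w$. Moreover, every suboptimal arm with $y_i(p)$ within $4w$ of a threshold passed the probe test, and so was covered.

These arms and the top arms now satisfy $|y_i(x)-y_i(p)|\le2\rho\varepsilon$. By (5.1), all other arms stay more than $3.5w$ from every threshold. They affect neither $\beta(x)$ nor $D(x)$. ∎

### 5.2 Agreement Between Players

Call level $k$ *critical* if $z_k(p)<4L$. This event depends only on $\theta_k$ and has probability at most $8KL\varepsilon2^k$. Hence
$$\Xi=2^{-L}+\sum_{k\text{ critical}}2^{-k}\qquad\text{satisfies}\qquad\mathbb E\,\Xi\lesssim\varepsilon.$$

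**Lemma 5.4.** *Suppose $\beta\le100L\varepsilon$ and $x,x'$ are accurate.*

1. *If level $k$ is not critical, then $z_k(x)\ge3L$.*
2. *We have $|h(x)-h(x')|\le1$, and $x,x',p$ have the same $(A_k,B_k)$ for all $k\le\lceil h(x)/3\rceil$.*
3. *If all players have accurate estimates and use the classical rule, a round has expected regret at most $16m\Xi$.*

*Proof.* By (5.1), passing from $p$ to an accurate estimate changes $a=(y_i(p)-\theta_k)/\varepsilon$ by at most $\rho(2+100L+|a|)$. This proves part 1, so noncritical levels do not affect $h$. At a critical level it gives $|z_k(x)-z_k(p)|\le0.1$, so $|h(x)-h(x')|\le1$. If $z_k(x)\ge1$, then $z_k(p)\ge0.9$, and no accurate estimate changes the sign of any $y_i-\theta_k$. This proves part 2.

By Lemma 4.2(1), the players' assignments are pairwise compatible, so there are no collisions. Roles are uniform, so the regret is the average over players of the regret of $\operatorname{im}F_{h(x)}$.

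Either $h(x)=3L$, or $h(x)\ge3(k-1)$ for some critical $k$. By Lemma 4.2(2), the image then differs from an optimal set only within $B_L(p)$ or $B_{k-1}(p)$, respectively. Its regret is at most $m$ times the length of the corresponding interval $W_L$ or $W_{k-1}$. ∎

### 5.3 Regret Analysis

Call an epoch *good* if the conclusions of Lemmas 5.2 and 5.3 hold at its start. This event contains $\Omega$ and is independent of the epoch's fresh randomness. The *rate* of an epoch is the expectation of the regret of one of its rounds, multiplied by the indicator that the epoch is good. We bound it by conditioning on the thresholds and estimates, and then averaging over the thresholds.

We will use that $\beta$ depends only on $\theta_\kappa$, and that
$$\Pr[0<\beta\le r]\le400r/\gamma.\tag{5.2}$$

**Lemma 5.5.** *Rule A has rate $\lesssim\varepsilon^2/\gamma^2+\varepsilon/\sqrt\gamma$. If $\Delta(p)\ge\gamma$, its rate is $0$.*

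*Proof.* We first bound the reward lost by probing. By Lemma 5.1, a probe of $i$ requires $\beta\le6w$ and $|y_i(p)-\theta_k|\le6w$ for some $k$. It then loses at most $2^{1-k}+7w$. The total contribution is at most
$$m\sum_{i,k}\min(1,12w2^k)(2^{1-k}+7w)\lesssim w.$$
If the players select distinct top arms, at most one of them probes, so probing creates no collision. We split the remaining regret into three cases.

**Case 1: $\beta\le9\varepsilon$.** All players use the classical rule. By Lemma 5.4 the contribution is $\lesssim\varepsilon$.

**Case 2: $\beta>3w$.** Every player has $\beta(x)\ge2w$, so $s(x)=1$. The players select distinct top arms and incur no further regret. If $\Delta(p)\ge\gamma$, then $\beta>6w$ and there are no probes either. This proves the second assertion.

**Case 3: $9\varepsilon<\beta\le3w$.** In the first epoch of the phase we have $2\Gamma\varepsilon\ge\gamma$, because $\gamma\le\zeta^2/4$. There the trivial bound $m\lesssim\varepsilon^2/\gamma^2$ suffices. So assume Lemma 5.3 applies.

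Put $\mu=\max(\beta,D)$. We claim that the conditional regret, apart from the loss by probing, is $\lesssim\varepsilon^2/\mu^2$. This is trivial if $\mu\le50L\varepsilon$, so assume otherwise.

If $D\le\beta/2$, then $\beta(x)-10\varepsilon\ge\beta-11\varepsilon\ge D+2\varepsilon\ge D(x)$. All players have $s(x)=1$, as in Case 2.

If $D>\beta/2$, then $D\ge\mu/2>25L\varepsilon$. By (5.1), no player changes the sign of any $y_i-\theta_k$ with $k<\kappa$. Every player also has $\beta(x)\ge8\varepsilon$. So all compute the same $G$ and $F_{3\kappa}$, and hence the same $H_\sigma$.

Moreover $D(x)\ge D/2$ and $z_\kappa(x)\ge3$, so $h(x)\ge3\kappa$. By Lemma 4.2(2), a player using the classical rule plays according to $F_{3\kappa}$. This is exactly step 2 of Rule A with $s(x)=0$. Lemma 5.3 now gives, for every player,
$$|s(x)-s(p)|\le\frac\varepsilon{D(x)}+\frac{\beta\,|D(x)-D|}{D\cdot D(x)}\le\frac{8\varepsilon}D.$$
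The players' unitaries differ by $O(\varepsilon/\mu)$, and Lemma 4.1 proves the claim.

It remains to average. The variable $D$ is independent of $\beta$, and $\Pr[D\le r]\lesssim r/\gamma$ for $r<w$. With (5.2), each dyadic range of $\mu$ between $9\varepsilon$ and $w$ contributes $\lesssim\varepsilon^2/\gamma^2$. The range $\mu\ge w$ contributes $\lesssim(w/\gamma)(\varepsilon^2/w^2)$. Altogether the rate is
$$\lesssim\varepsilon+w+\frac{\varepsilon^2}{\gamma^2}+\frac{\varepsilon^2}{w\gamma}\lesssim\frac{\varepsilon^2}{\gamma^2}+\frac\varepsilon{\sqrt\gamma}.\qquad∎$$

**Lemma 5.6.** *Rule B has rate $\lesssim\varepsilon^2/\zeta^2+\varepsilon(\zeta+\gamma)/\gamma$. If $\Delta(p)\ge\gamma$, its rate is $\lesssim\varepsilon^2/\zeta^2$.*

*Proof.* **Case 1: $\beta\le\varepsilon/2$.** Both players use the classical rule, which contributes $\lesssim\varepsilon$.

**Case 2: $\beta>100L\varepsilon$.** This always holds if $\Delta(p)\ge\gamma$. Both players use the free strategy on the true top arms. They know these two means to within $\rho\varepsilon$, so their angles differ by $O(\varepsilon/\zeta)$. By Lemma 4.1 the regret is $O(\varepsilon^2/\zeta^2)$.

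**Case 3: $\varepsilon/2<\beta\le100L\varepsilon$.** By (5.2) this has probability $\lesssim\varepsilon/\gamma$. Independently, some level $k\le\lambda$ is critical with probability $\lesssim\varepsilon/\zeta$. Since $\varepsilon\le\zeta^2$, the intersection contributes $\lesssim\varepsilon\zeta/\gamma$. So assume no such level is critical.

By Lemma 5.4, both players have $h(x)\ge3\lambda$, and they agree on $F_{3\lambda}$, $A_\lambda$ and $B_\lambda$. They also agree on $G$. Since $\Delta(p)\le2|\theta_\kappa|\le|\theta_{\lambda-1}|$, we have $|A_\lambda\cup B_\lambda|\ge3$.

By Lemmas 5.1 and 5.4, their *positions* $\min(h(x),e(x))$ differ by at most one. If both positions are at least $3\lambda$, their assignments are compatible. Otherwise they have equal or consecutive values of $c$, where we count position $3\lambda$ as $c=0$. There are two possibilities.

- **$A_\lambda=\{a\}$.** Both players see $a$ leading by more than $\theta_\lambda\ge\zeta$. The free strategy then gives $a$ to standard role $1$ and the other top arm to role $2$. By Lemma 4.2(4), this is compatible with $F_{3\lambda}$.
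- **$A_\lambda=\emptyset$.** If both have $c\le3$, they infer the same $\sigma$ and use compatible steps of one path. If their values are $3$ and $4$, both use $G$. If both have $c\ge4$, they infer the same $\sigma$ except with probability $O(\varepsilon^2/\zeta^2)$, and again use compatible steps.

When there is no collision, the pair played lies in $A_\lambda\cup B_\lambda$ and contains $A_\lambda$, by parts 2 and 4 of Lemma 4.2. Its regret is $O(2^{-\lambda})=O(\zeta+\gamma)$. Multiplying by the probability of Case 3 completes the proof. ∎

*Proof of Theorem 2.* The complement of $\Omega$ and epoch $0$ cost $\lesssim1$ in total. There are $O(\log T)$ other epochs, each of length $\lesssim\varepsilon^{-2}$. By Lemma 5.4, each initial classical epoch costs $\lesssim1/\varepsilon\lesssim\zeta^{-2}$.

In phase $i$ we have $1/\varepsilon\lesssim1/\Delta_{i+1}$. By Lemmas 5.5 and 5.6, an epoch there costs $\lesssim\zeta^{-2}$ plus the term of $\Phi_\zeta(\Delta_i,\Delta_{i+1})$ that belongs to the chosen rule.

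That term is within a factor $3$ of the minimum. For $m\ge3$ this holds because $\zeta=1$. For $m=2$ we only need to check $\Delta_i>\zeta^2/4$, where $(\zeta+\Delta_i)/\Delta_i\le3/\sqrt{\Delta_i}$.

If $\Delta(p)\ge\Delta_{j+1}$, each epoch in a phase $i>j$ costs $\lesssim\zeta^{-2}$. Each epoch in a phase $i\le j$ costs $\lesssim\zeta^{-2}+\Phi_\zeta(\Delta_j,\Delta_{j+1})$, by monotonicity. For $j=J-1$ there are no later phases, so no assumption on the gap is needed. Finally, if $\Delta(p)\ge1/4$, every epoch costs $\lesssim\zeta^{-2}$. ∎

## References

- [A+21] T. Amakasu et al. Conflict-free collective stochastic decision making by orbital angular momentum of photons through quantum interference. *Scientific Reports*, 2021.
- [BB20] S. Bubeck and T. Budzinski. Coordination without communication: optimal regret in two players multi-armed bandits. *COLT*, 2020.
- [BBS21] S. Bubeck, T. Budzinski and M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: optimal regret with neither communication nor collisions. *COLT*, 2021.
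- [BC90] S. Braunstein and C. Caves. Wringing out better Bell inequalities. *Annals of Physics*, 1990.
- [C+19] N. Chauvet et al. Entangled-photon decision maker. *Scientific Reports*, 2019.
- [Cab02] A. Cabello. $N$-particle $N$-level singlet states: some properties and applications. *Physical Review Letters*, 2002.
- [CHTW04] R. Cleve, P. Høyer, B. Toner and J. Watrous. Consequences and limits of nonlocal strategies. *CCC*, 2004.
- [DB26] R. Deb and A. Banerjee. The cost of replicability in stochastic bandits. arXiv:2612.00944.
- [DK22] S. Deshpande and A. Kulkarni. The quantum advantage in decentralized control. arXiv preprint, 2022.
- [Gan26] C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688.
- [HCT22] W. Huang, R. Combes and C. Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. *COLT*, 2022.
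- [ILPS22] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- [LS22] A. Liu and M. Sellke. The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. arXiv:2202.09653.
- [PBJ21] A. Pacchiano, P. Bartlett and M. Jordan. An instance-dependent analysis for the cooperative multi-player multi-armed bandit. arXiv:2111.04873.
- [W+23] Z. Wan et al. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. *AAAI*, 2023.
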